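# Exhaustive Search Is Nearly Optimal for Maximum Affine GLBs in Circuits with Few Negations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanuttini showed that exhaustive search finds, in quasi-polynomial time, an affine greatest lower bound (GLB) of a Boolean relation with the maximum number of models. We prove, without any complexity assumption, that circuits with few negations cannot do much better. Let an $n$-place relation be given by its $N=2^n$ membership bits. A circuit of any depth with $t$ negations that estimates this maximum within a factor $N/2^a$, where $t+2\le a\le n$, has size at least $2^{(a-t)^2/4-O((a-t)\log n)}$. Size $2^{a^2/4+O(a+\log n)}+O(N)$ is enough without negations. In particular, the exact problem has complexity $2^{(1/4+o(1))n^2}$ when $t=o(n)$, and stays superpolynomial when $t=n-\omega(\sqrt n)$, whereas $n+1$ negations simulate unrestricted Boolean circuits. We also show that, for a fixed error parameter $\varepsilon$ and one-sided errors, the sample size $L(\varepsilon,n)$ of Zanuttini's PAC-learning algorithm can be reduced by $\varepsilon\log_2 n+O(1)$ examples, and by no more.

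## 1 INTRODUCTION

An affine formula is a system of linear equations modulo 2. Zanuttini [18] proposed such formulas for approximating a knowledge base given as a relation $R\subseteq\{0,1\}^n$. Besides polynomial algorithms for identification and for the least upper bound, he gave two results whose optimality we study here. First, an affine GLB with the maximum number $\mu(R)$ of models can be found in time $2^{(\log|R|)^2}$, up to polynomial factors. Second, affine formulas can be PAC-learnt from $L(\varepsilon,n)$ positive examples, where $L$ is a function defined by Valiant [17].

Bernasconi et al. [4] have since lowered the exponent of the first result to about $\frac12(\log|R|)^2$. We know of no published lower bound for the problem. A superpolynomial bound for all algorithms would separate P from NP, so we restrict the model of computation. Zanuttini's search asks whether, for *some* basis, *all* the generated vectors are in $R$, which is a monotone computation on the $N=2^n$ membership bits of $R$. We allow circuits of any depth, whose gates are arbitrary nondecreasing functions of two real numbers, together with $t$ negations. By Fischer's theorem [8], $t=n+1$ is enough to simulate every Boolean circuit with polynomial overhead.

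After some preliminaries (Section 2), we prove our main result (Section 3). It concerns the task of distinguishing $\mu(R)\ge 2^{n-r}$ from $\mu(R)<2^d$. Searching through about $2^{rd}$ candidates solves this task, and we show that $t<r$ negations cannot bring the size below $2^{(r-t)d}$, up to explicit error terms in the exponent. Several consequences follow.

- With $o(n)$ negations, computing $\mu$ has complexity $2^{(1/4+o(1))n^2}$. It remains superpolynomial in $N$ with $n-\omega(\sqrt n)$ negations.
- For fixed $C>1$, the best approximation factor achieved by monotone circuits of size $N^C$ is $N/2^{(2+o(1))\sqrt{Cn}}$.
- For fixed $C$ and $0\le\tau<\eta<1$, circuits of size $N^C$ with $\tau n$ negations cannot even distinguish $\mu(R)\ge N^{1-\eta}$ from $\mu(R)$ being below a suitable constant.

We then turn to learning (Section 4). Known bounds give the order of magnitude of the sample size [6, 10]. For fixed $\varepsilon$ and one-sided errors, we determine it up to an additive constant: it is $L(\varepsilon,n)-\varepsilon\log n+O(1)$.

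The closest earlier circuit bounds concern cliques in graphs [15, 1], including their approximation [5]. Our monotone argument adapts the bottleneck counting method, in the forms given by Haken and Cook [9], Berg and Ulfberg [3] and Jukna [11]. We measure positive certificates by their affine rank, and this yields the exact leading term of the exponent.

As for negations, the superpolynomial bounds that we know for explicit functions with one output allow about $\frac16\log\log N$ of them [2], or about $\frac12\log N$ in logarithmic depth [16]. Jukna [12] reaches $\log N-O(\log\log N)$ for a function with many outputs. We borrow from him the division of the inputs into blocks, from Markov [13] the use of increasing chains of inputs, and from [2] the freezing of negations. Their combination below handles one output and $\log N-\omega(\sqrt{\log N})$ negations.

## 2 PRELIMINARIES AND TECHNICAL TOOLS

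Logarithms are in base 2. A *flat* is the set of models of an affine formula. A flat with $2^k$ vectors has *dimension* $k$, *codimension* $n-k$ and *rank* $k+1$. The empty flat has rank 0. The *hull* $\langle X\rangle$ is the smallest flat including $X$.

If $F$ is a flat and $m\notin F$, the rank of $\langle F\cup\{m\}\rangle$ is that of $F$ plus one. For nonempty $F$, this hull is the union of $F$ and its translate containing $m$.

An affine GLB of $R$ describes a maximal flat included in $R$. Thus $\mu(R)$ is the largest cardinality of a flat included in $R$.

**Example 1** *The first four vectors of $R=\{000,011,101,110,111\}$ form a flat of rank 3, described by $x_1\oplus x_2\oplus x_3=0$, and $\mu(R)=4$. The flat $\{000,111\}$ is also maximal in $R$.*

A *circuit* is a sequence of nodes, each of which takes a real value on every relation $R$. A node is one of the following:

- a constant;
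- an *input*, equal to 1 if a given vector $m$ is in $R$ and to 0 otherwise;
- a *gate* $\varphi(g_1,g_2)$, where $g_1,g_2$ are earlier nodes and $\varphi:\mathbb R^2\to\mathbb R$ is nondecreasing in each argument;
- a *negation* of an earlier node $g$, equal to 1 if $g<1$ and to 0 otherwise.

The *size* is the number of nodes, and the *output* is the last node. The circuit *accepts* $R$ if its output is at least 1, and *rejects* it otherwise. It is *monotone* if it has no negation; these are the monotone real circuits of [9, 14]. Boolean circuits over $\wedge,\vee,\neg$ are a special case of our model.

For learning we keep the convention of [18], where the permitted error is $q=1/\varepsilon$ with $\varepsilon>1$. Let $f(M,j,p)$ be the probability of fewer than $j$ successes in $M$ independent trials of success probability $p$. Valiant's number $L(\varepsilon,n)$ is the least $M$ with $f(M,n,q)\le q$.

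We need two standard estimates, which are proved in the appendix.

**Proposition 1** *Let $F$ be a flat of rank $h\ge1$ and $V$ a flat of codimension $r$ in $\{0,1\}^n$, one fixed and the other chosen uniformly. Then $\Pr[F\subseteq V]\le2^{-rh}$. If $h-1\le n-r$, then also $\Pr[F\subseteq V]\ge2^{-rh}/4$.*

**Proposition 2** *Fix $\varepsilon>1$, and write $q=1/\varepsilon$ and $L=L(\varepsilon,n)$. There is $\gamma>0$ such that, for large $n$ and uniformly for $|y|,|c|,|w|\le2\log n$ with $L-\varepsilon y$ and $c$ integers,*

$$f\big(L-\varepsilon y,\ n-c,\ q(1+w/n)\big)=q+\frac{\gamma}{\sqrt n}\big(y-c-w+O(1)\big).$$

*The constants depend only on $\varepsilon$.*

## 3 APPROXIMATION

Let $r\ge0$ and $d\ge1$ be integers with $r+d\le n$. A circuit *solves the $(r,d)$-gap* if it accepts every $n$-place relation with $\mu(R)\ge2^{n-r}$ and rejects every one with $\mu(R)<2^d$. When $r+d=n$, this means deciding exactly whether $\mu(R)\ge2^d$.

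### 3.1 Exhaustive search

To solve the gap, it is enough to test a list of flats of dimension $d$ such that every flat of codimension $r$ includes one of them.

**Proposition 3 (upper bound)** *A monotone Boolean circuit of size at most $8n^2\,2^{rd+r+d}$ solves the $(r,d)$-gap.*

*Proof.* Draw $T=4n^22^{r(d+1)}$ flats of dimension $d$, uniformly and independently. By Proposition 1, a given flat of codimension $r$ includes none of them with probability at most $e^{-n^2}$. There are at most $2^{r(n+1)}\le2^{n^2}$ flats of codimension $r$, so some list works for all of them. The circuit accepts $R$ if $R$ includes a member of this list. It is a disjunction of $T$ conjunctions of $2^d$ inputs, and has size at most $2T2^d$. □

### 3.2 Monotone circuits

We next show that a small monotone circuit which accepts all large flats must also accept most random relations. A relation is *$p$-random* if it contains each vector independently with probability $p$.

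At each gate we alternate between two kinds of certificates: a few vectors that are missing from a relation, and a flat of small rank inside a large flat. Each kind can be converted into the other, at the price of discarding a few relations.

**Proposition 4** *Let $\rho,\kappa,h$ be positive integers with $\rho\le n$ and $2\kappa\le2^\rho$. Let $0<p<1$, and put*

$$\alpha=(2\kappa\,2^{-\rho})^h,\qquad \beta=\big(1-p^{2^{h-2}}\big)^{\kappa+1}.$$

*Suppose that a monotone circuit of size at most $S$ accepts every flat of codimension $\rho$, and that $S\alpha<1/2$. Then it rejects a $p$-random relation with probability at most $S\beta$.*

*Proof.* Let $\mathcal P$ be the set of all flats of codimension $\rho$, with the uniform measure. Let $\mathcal Q$ be the set of all relations, with the $p$-random measure. We will delete members of both sets, always measuring the deletions in these original measures.

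Call a node $g$ *settled* if, for every $Z\in\mathcal Q$, there is a set $X_g(Z)$ of at most $\kappa$ vectors, disjoint from $Z$, which meets every $V\in\mathcal P$ with $g(V)>g(Z)$. Deletions preserve this property.

A constant is settled by the empty set. The input for a vector $m$ is settled by $\{m\}$ if $m\notin Z$, and by the empty set otherwise.

Now let $g=\varphi(g_1,g_2)$ with $g_1,g_2$ settled. If $g(V)>g(Z)$, then $g_1(V)>g_1(Z)$ or $g_2(V)>g_2(Z)$. Hence the set

$$Y(Z)=X_{g_1}(Z)\cup X_{g_2}(Z)$$

has the property required for $g$, except that it may have up to $2\kappa$ vectors. We restore the bound $\kappa$ in two steps.

*First step: deleting flats.* We build a tree of flats, whose root is the empty flat. A flat $F$ of the tree is a leaf if it has rank $h$, or if no member of $\mathcal Q$ includes it. Otherwise, among the members of $\mathcal Q$ that include $F$, choose $Z_F$ with the smallest value of $g$. The children of $F$ are the flats $\langle F\cup\{m\}\rangle$ for $m\in Y(Z_F)$.

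Since $Y(Z_F)$ is disjoint from $Z_F\supseteq F$, the rank increases by exactly one along each edge. The tree therefore has at most $(2\kappa)^h$ flats of rank $h$. Delete from $\mathcal P$ every flat that includes one of them. By Proposition 1, the deleted measure is at most $\alpha$.

For each remaining $V$, let $F(V)$ be a deepest flat of the tree included in $V$. Its rank is less than $h$, so $|F(V)|\le2^{h-2}$. We claim that

$$Z\in\mathcal Q\ \text{ and }\ F(V)\subseteq Z\quad\Longrightarrow\quad g(Z)\ge g(V).\tag{1}$$

Otherwise $g(V)>g(Z)\ge g(Z_{F(V)})$, so $V$ contains a vector of $Y(Z_{F(V)})$. Being a flat, $V$ then includes a child of $F(V)$, a contradiction.

*Second step: deleting relations.* Given any relation $Z$, start with $X=\emptyset$ and repeat the following round.

1. If every member of $\mathcal P$ meets $X$, halt.
2. Among the members of $\mathcal P$ disjoint from $X$, take $V$ with the largest value of $g$, breaking ties in a fixed order.
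3. Inspect the vectors of $F(V)$ in a fixed order, until one is found outside $Z$. If there is none, halt. Otherwise add that vector to $X$.

Suppose that $Z$ is $p$-random. At the start of a round, the only vectors known to be outside $Z$ are those of $X$. Each vector of $F(V)$ is thus either uninspected or known to be in $Z$. Conditionally on the past, the round halts with probability at least $p^{2^{h-2}}$. Delete from $\mathcal Q$ the relations for which none of the first $\kappa+1$ rounds halts. The deleted measure is at most $\beta$.

For a remaining $Z$, the final set $X$ has at most $\kappa$ vectors and is disjoint from $Z$. If the procedure halted in line 1, then $X$ meets every member of $\mathcal P$. If it halted in line 3, then (1) gives $g(Z)\ge g(V)\ge g(V')$ for every $V'\in\mathcal P$ disjoint from $X$. In both cases we may take $X_g(Z)=X$, so $g$ is settled.

We treat all the gates in order. At the end, $\mathcal P$ has measure at least $1-S\alpha>1/2$, and $\mathcal Q$ has measure at least $1-S\beta$.

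Let $g$ be the output, and suppose that some $Z\in\mathcal Q$ is rejected. Then $g(V)\ge1>g(Z)$ for all $V\in\mathcal P$, so all these flats meet $X_g(Z)$. By Proposition 1, $\mathcal P$ has measure at most $\kappa2^{-\rho}\le1/2$, a contradiction. Hence every member of $\mathcal Q$ is accepted. □

### 3.3 Circuits with negations

To handle $t$ negations, we cut $\{0,1\}^n$ into $2^t$ parallel blocks and fill them one after the other with random vectors. Proposition 4 shows that, as long as the circuit keeps rejecting, each block is very likely to change the values of the negations. These values cannot change $2^t$ times along an increasing chain.

**Proposition 5 (main lower bound)** *Let $0\le t<r$, $d\ge1$ and $r+d\le n$, and put $\rho=r-t$. Every circuit with at most $t$ negations that solves the $(r,d)$-gap has size at least $2^{E-2}$, where*

$$E=\rho d-2d\log r-2\rho\log d-\rho\log(n/\rho)-\rho-2d.$$

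*Proof.* We may assume $E>0$. Suppose that such a circuit has size $S<2^{E-2}$.

*Parameters.* Put

$$x=1+2\log r+\rho/d,\qquad y=\log(n/\rho)+2\log d+d/\rho.$$

Both numbers are positive and $E=\rho d-dx-\rho y$. It follows that $x<\rho$ and $y<d$, and the first inequality forces $d\ge2$. Choose

$$p=2^{-2nd/2^d},\qquad\kappa=\lfloor r^22^{\rho/d}\rfloor,\qquad h=\lceil d-y\rceil,$$

and define $\alpha,\beta$ as in Proposition 4. Then $2\kappa\le2^x<2^\rho$, and

$$\alpha\le2^{-(\rho-x)(d-y)}\le2^{-E}.$$

Write $p^{2^{h-2}}=2^{-u}$. Since $h-2\le d-y-1$, we have

$$u\le nd\,2^{-y}=(\rho/d)\,2^{-d/\rho}.$$

If $d\le\rho$, then $\beta\le\exp(-(\kappa+1)2^{-\rho/d})\le e^{-r^2}\le2^{-rd}$. If $d>\rho$, then $1-2^{-u}\le u\le2^{-d/\rho}$ and $\kappa+1\ge r\rho$, so again $\beta\le2^{-rd}$. In both cases $2^t\beta\le2^{-\rho d}\le2^{-E}$. Consequently

$$2S\alpha<\tfrac12\qquad\text{and}\qquad2^t\cdot2S\beta<\tfrac12.\tag{2}$$

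*Signatures.* Let $v_1,\dots,v_s$, with $s\le t$, be the arguments of the successive negations, and let $v_{s+1}$ be the output. The *signature* $\sigma(R)\in\{0,1\}^{s+1}$ has its $j$th bit equal to 1 if and only if $v_j(R)\ge1$.

Fix a rejected relation $R$. Replace each negation by the constant value that it takes on $R$. Let $\tilde v_j$ be the node corresponding to $v_j$ in the resulting monotone circuit.

Let $R'\supseteq R$. The node $v_j$ depends on no negation beyond the first $j-1$. So if $\sigma(R')$ and $\sigma(R)$ agree on their first $j-1$ bits, then

$$v_j(R')=\tilde v_j(R')\ge\tilde v_j(R)=v_j(R).$$

Thus the first bit on which the signatures differ, if any, changes from 0 to 1. In particular, $\sigma(R')\ge\sigma(R)$ in the lexicographic order. Moreover,

$$\sigma(R')\ne\sigma(R)\iff\max\{\tilde v_j(R'):v_j(R)<1\}\ge1.\tag{3}$$

Indeed, if the signatures differ, their first difference gives a term that is at least 1. If they are equal, every term equals $v_j(R')$ and is less than 1.

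The maximum in (3) is over a nonempty set, since $R$ is rejected. It is computed by a monotone circuit of size at most $S+s\le2S$.

*The chain.* Divide $\{0,1\}^n$ into blocks $B_1,\dots,B_{2^t}$ according to the first $t$ coordinates. Let $Z$ be $p$-random, and put

$$R_i=Z\cap(B_1\cup\dots\cup B_i),\qquad0\le i\le2^t.$$

Condition on a value of $R_{i-1}$ that is rejected. Take $R=R_{i-1}$ and $R'=R_{i-1}\cup X$ in (3), where $X\subseteq B_i$. This gives a monotone circuit of size at most $2S$ on the subsets $X$ of $B_i$, which we identify with $(n-t)$-place relations.

A flat $V$ of codimension $\rho$ in $B_i$ has $2^{n-r}$ vectors. The original circuit therefore accepts $R_{i-1}\cup V$, so the signature changes, and the monotone circuit accepts $V$. Now $Z\cap B_i$ is independent of $R_{i-1}$. By Proposition 4 and (2), we have $\sigma(R_i)=\sigma(R_{i-1})$ with conditional probability at most $2S\beta$.

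Summing over $i$ and using (2) again, we obtain the following with probability greater than $1/2$:

$$\sigma(R_i)>\sigma(R_{i-1})\quad\text{for every }i\text{ such that }R_{i-1}\text{ is rejected}.\tag{4}$$

On the other hand, there are at most $2^{n(d+1)}$ flats of dimension $d$, and $Z$ includes each one with probability $2^{-2nd}$. Since $d\ge2$, we have $\mu(Z)<2^d$ with probability at least $1/2$.

Some $Z$ therefore satisfies both $\mu(Z)<2^d$ and (4). All its subrelations $R_0,\dots,R_{2^t}$ are rejected, and their signatures strictly increase. This gives $2^t+1$ distinct signatures ending with 0, whereas only $2^s\le2^t$ exist. □

Together, Propositions 3 and 5 show that the minimum size is $2^{(1+o(1))rd}$ whenever $r\to\infty$, $t=o(r)$ and $d/\log(2n/r)\to\infty$.

### 3.4 Approximation factors

A circuit *estimates $\mu$ within a factor $K$* if, on every relation $R$, its output lies between $\mu(R)/K$ and $\mu(R)$.

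**Proposition 6 (approximation)** *Let $t\ge0$ and $a$ be integers with $t+2\le a\le n$. Every circuit with at most $t$ negations that estimates $\mu$ within a factor $N/2^a$ has size at least*

$$2^{(a-t)^2/4-O((a-t)\log n)}.$$

*A monotone circuit of size $2^{a^2/4+O(a+\log n)}+O(N)$ achieves this factor. The implied constants are absolute.*

*Proof.* Take $d=\lfloor(a-t)/2\rfloor$ and $r=a-d$. The estimate is at least $2^d$ if $\mu(R)\ge2^{n-r}$, and less than $2^d$ if $\mu(R)<2^d$. One more gate, dividing by $2^d$, therefore solves the $(r,d)$-gap. Proposition 5 applies with $\rho=\lceil(a-t)/2\rceil$ and gives the lower bound.

For $1\le d\le a$, let $G_d$ be the Boolean circuit of Proposition 3 for the $(a-d,d)$-gap. Output the maximum of all the inputs and of the values $2^dG_d$. This never exceeds $\mu(R)$, and it is 0 if $R$ is empty. Suppose that $\mu(R)=2^{n-r}$. If $r<a$, the term $d=a-r$ makes the output at least $2^{a-r}$. If $r\ge a$, the output is at least $1\ge2^{a-r}$. Since $2^{a-r}=\mu(R)2^a/N$, the factor is as required. The size bound follows from $(a-d)d\le a^2/4$. □

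The case $a=n$ gives the first consequence announced in the introduction. The proof shows that it already holds for the yes/no question whether $\mu(R)\ge2^{\lfloor(n-t)/2\rfloor}$. For the second consequence, take $t=0$ and size $N^C$ with $C>1$. The two bounds show that the largest attainable $a$ is $2\sqrt{Cn}+O(\log n)$.

For the third, apply Proposition 5 with $r=\lfloor\eta n\rfloor$, $t=\lfloor\tau n\rfloor$ and $d$ fixed. As $n\to\infty$,

$$\frac En\longrightarrow(\eta-\tau)\Big(d-2\log d-\log\frac1{\eta-\tau}-1\Big),$$

which exceeds any given $C$ when $d$ is a large enough constant.

## 4 PAC-LEARNING

We now consider the learning problem of [18]. The learner receives independent examples from an unknown distribution $D$ on an unknown affine relation $R\subseteq\{0,1\}^n$. It is *one-sided* if the models of its output are always in $R$. It *fails* if the vectors that its output excludes have total probability greater than $q=1/\varepsilon$.

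Let $M^*(\varepsilon,n)$ be the least sample size for which some one-sided learner fails with probability at most $q$, for every $R$ and $D$. We put no limit on computation time.

The models of a one-sided learner's output must lie in the hull of the examples, because this hull could itself be $R$. Returning the hull, as in [10, 18], is therefore optimal. Valiant's function corresponds to $n$ enlargements of the hull, each example causing one with probability $q$. However, a hull of small codimension has few translates, so its next enlargement tends to remove a noticeable part of the error. This saves the equivalent of $\log n$ enlargements.

**Proposition 7 (sample size)** *For fixed $\varepsilon>1$ and $n\to\infty$,*

$$M^*(\varepsilon,n)=L(\varepsilon,n)-\varepsilon\log n+O(1),$$

*where the implied constant depends only on $\varepsilon$.*

*Proof.* Put $\ell=\lceil\log n\rceil$. We study the learner that returns the hull of $M=L(\varepsilon,n)-\varepsilon y$ examples, where $|y|\le\frac32\log n$. Its failure probability is nonincreasing in $M$. It is thus enough to show that the supremum of this probability over $D$ is

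$$q+\frac\gamma{\sqrt n}\big(y-\ell+O(1)\big).\tag{5}$$

*Lower bound.* As in [6], we put a heavy weight on one vector. Take $R=\{0,1\}^n$ and $p=q(1+2/n)$. An example is drawn uniformly with probability $p$, and is the zero vector otherwise.

If fewer than $n-\ell$ examples are drawn uniformly, the hull has codimension at least $\ell$. For $n>2$, its error is then at least $p(1-1/n)>q$. The failure probability is therefore at least $f(M,n-\ell,p)$, which has the form (5) by Proposition 2.

*Upper bound.* Fix $D$ and consider an infinite sequence of examples. Let $H_0\subset H_1\subset\cdots$ be the distinct successive hulls, so that $H_i$ has dimension $i$. Put $e_i=1-D(H_i)$, and let $I\le n$ be the first index with $e_I\le q$.

Conditionally on this chain of hulls, the waiting times from $H_i$ to $H_{i+1}$ are independent geometric variables with parameters $e_i$. The learner fails exactly when the first $I$ waiting times have a sum greater than $M-1$.

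For $1\le s\le\ell$, put $i=n-\ell+s-2$. Call $s$ *exceptional* if $H_{i+1}$ exists and $e_i-e_{i+1}<(s/n)e_i$. The hull $H_{i+1}$ is obtained by adding to $H_i$ one of fewer than $2^{n-i}$ translates, and a translate $T$ is chosen with probability $D(T)/e_i$. Hence

$$\Pr[s\text{ is exceptional}]\le2^{n-i}\,s/n\le8s\,2^{-s}.\tag{6}$$

We bound the conditional probability of failure in three cases.

1. Suppose $I\le n-\ell$. The first $I$ parameters exceed $q$, so the probability is at most $f(M-1,n-\ell,q)$.

2. Suppose $I=n-\ell+s$, where $s\ge1$ is not exceptional. Put $p=q(1+s/n)$. Since $e_{I-1}>q$, we have $e_0\ge\dots\ge e_{I-2}>p$. The last parameter exceeds $q$, and geometric variables with parameters $q$ and $p$ can be coupled to agree with probability $q/p\ge1-s/n$. The probability is thus at most $f(M-1,n-\ell+s,p)+s/n$.

3. Suppose $I=n-\ell+s$, where $s\ge1$ is exceptional. The probability is at most $f(M-1,n-\ell+s,q)$.

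By Proposition 2, the first two bounds have the form (5), uniformly in $s$ and $D$. The third has this form with an additional term $\gamma s/\sqrt n$. By (6), the expectation of this additional term is at most

$$\frac\gamma{\sqrt n}\sum_{s\ge1}8s^22^{-s}=O(1/\sqrt n).$$

Averaging over the chain of hulls gives (5). □

## 5 CONCLUSION

We have shown how far two results of [18] can be improved. For circuits with $o(n)$ negations that read the membership bits of a relation, testing all candidate flats gives the optimal leading exponent for computing $\mu$. Without negations, we have also determined the approximation factor reachable in polynomial size. For one-sided learning with fixed $\varepsilon$, exactly $\varepsilon\log n+O(1)$ examples can be saved.

The circuit bounds do not apply to unrestricted algorithms. Extending the superpolynomial bound from $n-\omega(\sqrt n)$ to $n+1$ negations, for Boolean circuits, would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. We also leave open whether negations really help, that is, whether the loss from $rd$ to $(r-t)d$ in Proposition 5 is necessary.

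## APPENDIX

It remains to prove the two estimates of Section 2.

*Proof of Proposition 1.* Invertible affine maps act transitively on the flats of each dimension, so it does not matter which of the two flats is random. Fix $V$ and put $k=n-r$. If $h-1>k$, the probability is 0.

Otherwise, generate $F$ by choosing $h$ vectors in turn, each uniformly outside the hull of the previous ones. Then

$$\Pr[F\subseteq V]=2^{-r}\prod_{i=0}^{h-2}\frac{2^k-2^i}{2^n-2^i}.$$

The $i$th factor lies between $2^{-r}(1-2^{i-k})$ and $2^{-r}$. The result follows from $\prod_{j\ge1}(1-2^{-j})>1/4$. □

*Proof of Proposition 2.* Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem [7, Section XVI.5] gives

$$f(M,j,p)=\Phi\left(\frac{j-Mp}{\sqrt{Mp(1-p)}}\right)+O(M^{-1/2}),$$

uniformly in $j$ and in $p$ bounded away from 0 and 1.

Define $z$ by $\Phi(-z)=q$, and put $M_0=\varepsilon\big(n+z\sqrt{n(1-q)}\big)$. Take $M=M_0-\varepsilon y$, $j=n-c$ and $p=q(1+w/n)$, with $|y|,|c|,|w|\le3\log n$. Then

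$$Mp=n+z\sqrt{n(1-q)}-y+w+o(1),\qquad Mp(1-p)=n(1-q)\big(1+O(n^{-1/2})\big).$$

The argument of $\Phi$ is therefore

$$-z+\frac{y-c-w+O(1)}{\sqrt{n(1-q)}}.$$

Taylor's formula gives the stated estimate with $\gamma=\Phi'(-z)/\sqrt{1-q}$, and with $M_0$ in place of $L$. Since $f$ is nonincreasing in $M$, the case $c=w=0$ shows that $L=M_0+O(1)$. Replacing $M_0$ by $L$ thus changes only the $O(1)$ term. □
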